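# Revisiting Nearest Rounding in the Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual recipe for 16-bit training protects the weight update and rounds gradients to nearest. The justification is that, on a model that fits its data, gradient rounding errors vanish along with the gradients. We ask: *with exact weights and an arbitrary optimizer, are nearest-rounded gradients enough to train such a model?* For smooth convex losses and machine epsilon $\epsilon$, the answer changes at condition number $\Theta(\epsilon^{-2})$. Below this threshold, SGD converges linearly. Above it, there are problems with just two samples on which every algorithm needs exponentially many correctly rounded gradients, in the dimension, to make progress. Equivalently, the worst-case loss floor is $\Theta(\epsilon^2L\|w^*\|^2)$, which 16-bit weights already attain. In one-pass training we find the leading constant of the floor, and we show that every deterministic gradient format has one. Stochastic rounding of the gradients removes it.

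## 1 Introduction

A low-precision accelerator rounds both gradients and updated weights, and its designer must decide which rounding deserves extra hardware. Zamirai, Zhang, Aberger and De Sa [1] argued for the weight update. They showed that nearest rounding cancels small updates, and that stochastic rounding or Kahan summation restores the accuracy otherwise obtained with 32-bit master weights [2]. Everywhere else they kept nearest rounding.

They supported this choice with a theorem on least-squares problems that can be fitted exactly: SGD with exact weights and rounded gradients converges linearly. The theorem needs a condition number $\kappa<1/(4\epsilon)$, which is $64$ in BFloat16. It leaves open whether the restriction comes from the proof, from SGD, or from the rounded gradients themselves.

*We show that beyond $\kappa\asymp\epsilon^{-2}$, the rounded gradients can fail to reveal where the solution is.* No treatment of the weight update helps then, and neither does a better optimizer.

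This does not follow from the usual model of rounding as an adversarial relative error. Nearest rounding is a fixed, known function. An algorithm that can revisit a sample can move the weights until a gradient coordinate crosses a rounding boundary, and at that point it knows the coordinate exactly. Smoothness forces such crossings to exist. Our main construction makes them uninformative.

Our contributions are as follows.

- In Section 2, we give a $2\times2$ least-squares problem with $\kappa\le4\epsilon^{-2}$ on which SGD with exact weights stalls forever.
- In Section 3.1, we prove an exponential lower bound for all algorithms, with two samples and unrestricted queries. For one-pass training, we prove such a bound for every deterministic gradient format.
- In Section 3.2, we give matching upper bounds and deduce how many random bits stochastic rounding needs.

| Gradient rounding | Weights | Loss floor | Linear convergence |
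|---|---|---|---|
| Nearest | Low precision, stochastically rounded | $\Theta(\epsilon^2LR^2)$ | |
| Nearest | Exact | $\Theta(\epsilon^2LR^2)$ | up to $\kappa\asymp\epsilon^{-2}$ |
| Stochastic, $r$ random bits | Exact | $\Theta(4^{-r}\epsilon^2LR^2)$ | up to $\kappa\asymp4^r\epsilon^{-2}$ |
| Stochastic, unbiased | Exact | None | for all $\kappa$ |

**Table 1: Worst-case limits of training.** The entries assume high dimension and a subexponential number of steps, and omit terms proportional to the underflow level. Here $R=\|w^*\|$.

## 2 Preliminary

We minimize $f=\mathbb E_i f_i$ over $\mathbb R^d$, starting from $w_0=0$. A *sample* is the unit whose gradient gets rounded. It can be one example, as in the analysis of [1], or a microbatch, or one worker's shard. We assume:

- **A1.** All $f_i$ are minimized at a common point $w^*$. We normalize $f_i(w^*)=0$ and write $R=\|w^*\|$.
- **A2.** Each $f_i$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz.

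Statements about the condition number $\kappa=L/\mu$ also assume quadratic growth:

- **A3.** $f(w)\ge\frac\mu2\|w-w^*\|^2$ for all $w$.

For least squares, $\mu$ is the smallest eigenvalue of the data covariance, so $\kappa$ is the same as in [1].

**Number Formats.** A format with $p$ significand bits has $\epsilon=2^{-p}$. We write $\eta$ for its smallest positive number and ignore overflow. BFloat16 has $p=8$ and $\eta=2^{-133}$.

We call a rounding rule $Q$ a *staircase of resolution $\epsilon$ and depth $E$* if there is a set of breakpoints $\mathcal T\subset[2^{-E},\infty)$ such that

- the natural logarithms of distinct breakpoints differ by at least $\epsilon/2$, and
- $Q$ is constant on each component of $[0,\infty)\setminus\mathcal T$.

Nearest rounding, with any tie rule, and truncation are staircases, because consecutive breakpoints have ratio at least $1+\epsilon$. Nearest rounding in BFloat16 has $E=134$. A staircase acts on vectors coordinatewise.

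**Training with Rounded Gradients.** An algorithm repeatedly chooses an index $i$ and a real vector $w$, and receives $Q(\nabla f_i(w))$. It has no other access to the losses. It may use randomness, exact arithmetic and unlimited memory. This covers master weights, Kahan summation, momentum, Adam and variance reduction. It excludes methods that read loss values or modify a gradient before it is rounded.

**A Motivating Observation.** For least squares, the backward pass analyzed in [1] returns $Q\big(Q(x_i^\top w-y_i)\,x_i\big)$ with nearest rounding.

**Proposition 1.** *Let $p\ge5$, and take the representable data*
$$x_1=(1-\epsilon,\,1-2\epsilon),\qquad x_2=-(1-2\epsilon,\,1-\epsilon),\qquad y_1=y_2=-5/4 .$$
*Then A1–A3 hold with $\kappa\le4\epsilon^{-2}$. Run SGD with this backward pass and exact weights. Let each epoch visit both samples, in any order, with a common step size $0<\alpha\le1/44$ that may change between epochs. Then $\|w_t-w^*\|\ge\|w^*\|$ for all $t$.*

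In BFloat16 the solution is $(-320,320)$, while both weights remain equal forever. A better algorithm could solve this small example. We next show that this is not true in general. All proofs are in Appendix A.

## 3 Precise Model Updates Are Not Enough

### 3.1 Understanding the Limits of Rounded Gradients

**Two Samples and Any Number of Epochs.** The following is our main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $Q$ be a staircase of resolution $\epsilon\le1/2$ and depth $E\ge1$. Let $d$ be even, and put*
$$N=\exp(c\,\epsilon^4d/E^2).$$
*For every randomized algorithm that makes at most $N$ queries, there are two losses $f_1,f_2$ on $\mathbb R^d$ satisfying A1–A3, with $\kappa\le C\epsilon^{-2}$, on which its output $\hat w$ obeys*
$$\|\hat w-w^*\|^2\ge0.99R^2\qquad\text{and}\qquad f(\hat w)\ge c\,\epsilon^2LR^2$$
*with probability at least $1-8/N$. Here $R=\sqrt d$, the constants $L$ and $\mu$ depend only on $\epsilon$, and the algorithm knows all three.*

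Two samples are the fewest possible, since gradient descent on a single loss tolerates any relative error below one [6]. The proof uses the finite exponent range, but that range can be enormous. With underflow at $2^{-d^{1/4}}$, the bound is still $\exp(c\epsilon^4\sqrt d)$. With unbiased stochastic rounding in the same format, SGD halves the error in $O(\epsilon^{-2})$ steps for large $d$, by Theorem 3 below.

The idea is to tilt the gradient of $f_1$ toward a hidden solution by a relative amount of order $\epsilon$. Rounding erases the tilt except near breakpoints. The tilt cannot be switched off there in all coordinates at once, because the resulting tangent plane would contradict A1. We therefore split the coordinates into two groups that reach their breakpoints at different times. While one group crosses, its tilt is zero and the other group's tilt is frozen. The location of the crossing is then independent of the solution.

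**Every Deterministic Format.** One might hope to escape Theorem 1 with a better format. Call any fixed measurable map $Q$ on $\mathbb R^d$ with at most $2^{bd}$ values a *deterministic $b$-bit format*. This includes block scaling, fixed rotations, sparsification and vector quantization.

In *one-pass training*, the algorithm chooses $w$, a fresh sample $i$ is drawn, and the algorithm sees only $Q(\nabla f_i(w))$.

**Theorem 2.** *Let $\vartheta=2^{-b}/6$ if $Q$ is a deterministic $b$-bit format. For nearest rounding with $p\ge2$, one may instead take $\vartheta=\epsilon/(1+4\epsilon)$. Let $0<\gamma<1/2$, $B\ge1$ and $R=\sqrt d$. For every one-pass algorithm whose $N$ queries and output have norm at most $BR$, there is a noiseless Huber regression problem satisfying A1 and A2 on which*
$$\mathbb E f(\hat w)\ \ge\ \Big(1-3(N+1)e^{-\gamma^2\vartheta^2d/(2B^2)}\Big)\,(1-2\gamma)^2\,\frac{\vartheta^2LR^2}{2}.$$

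For nearest rounding, this result makes no use of underflow, and it applies at realistic sizes. In BFloat16 with $d=10^9$, $B=2$ and $\gamma=1/4$, the first factor exceeds $0.99$ even for $N=10^{45}$. A variant with strongly convex samples and $\kappa\approx20\epsilon^{-2}$ follows the proof.

### 3.2 High-accuracy Training with Rounded Gradients

**Matching the Limits.** Suppose that the rounded version $\tilde g$ of each sample gradient $g$ satisfies, conditionally on the past and on the sample,
$$\|\mathbb E\tilde g-g\|\le\beta\|g\|+\nu,\qquad \mathbb E\|\tilde g\|^2\le4\|g\|^2+\nu^2. \tag{1}$$
Nearest rounding has $\beta=\epsilon$, and unbiased stochastic rounding has $\beta=0$. In both cases $\nu=\eta\sqrt d$ accounts for underflow.

**Theorem 3.** *Assume A1, A2 and (1). Run SGD with exact weights and step size $\alpha=\gamma/(4L)$, where $0<\gamma<1$. Put*
$$\lambda=\frac{\beta^2L}{1-\gamma}+\frac\nu R,\qquad \zeta=\nu R+\alpha\nu^2 .$$

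*(a) If A3 holds and $\lambda<\mu$, then*
$$\mathbb E\|w_t-w^*\|^2\le\big(1-\alpha(\mu-\lambda)\big)^tR^2+\frac{\zeta}{\mu-\lambda}.$$

*(b) Let $\hat w=w_t$, where $t\in\{0,\dots,N-1\}$ is drawn with probability proportional to $(1+\alpha\lambda)^{-t}$. Then, reading the case $\lambda=0$ as a limit,*
$$\mathbb Ef(\hat w)\le\frac{\lambda R^2}{2\big(1-(1+\alpha\lambda)^{-N}\big)}+\frac\zeta2 .$$

*(c) Ignore underflow. With nearest-rounded gradients and stochastically rounded $p$-bit weights, the bound in (b) holds for $\alpha=1/(16L)$, $\lambda=26\epsilon^2L$ and $\zeta=\lambda R^2$. In particular, $N=\epsilon^{-2}$ steps give $\mathbb Ef(\hat w)\le39\epsilon^2LR^2$.*

Up to the underflow terms, (a) gives linear convergence whenever $\beta^2\kappa<1$ and $\gamma$ is small enough. This matches Theorem 1. The least-squares backward pass rounds twice, so it has $\beta=2\epsilon+\epsilon^2$. The range covered in BFloat16 thus grows from the $\kappa<64$ of [1] to $\kappa<16{,}000$.

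For nearest rounding, (b) approaches $\frac12\epsilon^2LR^2$. Theorem 2 matches this up to a factor $(1+4\epsilon)^2$, which is about $3\%$ in BFloat16. By (c), exact weights improve this worst-case floor by at most a constant factor over low-precision weights.

**How Many Random Bits.** Hardware implements stochastic rounding by adding $r$ random bits below the last retained bit and then truncating. The law of the result depends only on the truncation of the input to $p+r$ bits, and its mean is that truncation.

An algorithm given this truncation can simulate the rounding, so Theorem 1 applies with resolution $2^{-p-r}$. Theorem 3 applies with $\beta=2^{1-p-r}$. Hence
$$p+r=\tfrac12\log_2\kappa\pm O(1)$$
is necessary and sufficient for a dimension-independent linear rate, up to underflow. For this purpose a random bit is worth as much as a significand bit.

## 4 Related Work

Much of the theory of low-precision training concerns the weights [1, 3, 4, 5]. Theorem 3(c) is in the spirit of the dimension-free bounds of Li and De Sa [4]. Parts (a) and (b) use standard arguments for biased SGD [12]. We include these bounds to show that the lower bounds are tight.

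The closest negative results show that particular methods fail under biased compression. Karimireddy et al. [10] treat sign compression, and Beznosikov et al. [11] give a divergent example for Top-1 compression. Chmiel et al. [13] advocate unbiased gradient quantization for 4-bit training. To our knowledge, no earlier result rules out all algorithms under interpolation when the gradients are correctly rounded.

For a single loss, relative gradient errors can slow convergence but do not stop it [6, 7, 8], and even gradient signs suffice [9]. Lower bounds that allow randomized quantizers give polynomial slowdowns [14, 15]. El Arar et al. [16] analyze stochastic rounding with few random bits for sums and inner products.

Our proofs borrow three tools: hiding a direction by concentration of measure, as in Singer and Vondrák [17], smooth convex interpolation [18, 19], and Rosenblatt's conditional quantile transform [20].

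## 5 Conclusion

On smooth convex models that fit their data, precise weight updates suffice up to condition number $\Theta(\epsilon^{-2})$. Beyond it, nearest rounding of the gradients defeats every optimizer in the worst case, while unbiased stochastic rounding still lets SGD converge.

These results are consistent with the experiments of [1], since they concern worst-case problems. The constants in Theorem 1 are far from practical, and its hard instance has quadratic growth rather than strong convexity. We leave open whether it holds with an unlimited exponent range.

## References

[1] P. Zamirai, J. Zhang, C. R. Aberger, C. De Sa. Revisiting BFloat16 training. arXiv:2010.06192.

[2] P. Micikevicius et al. Mixed precision training. ICLR, 2018.

[3] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101.

[4] Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.

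[5] Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.

[6] B. T. Polyak. *Introduction to Optimization*. 1987.

[7] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.

[8] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[9] A. Ramdas, A. Singh. Algorithmic connections between active learning and stochastic convex optimization. arXiv:1505.04214.

[10] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[11] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.

[12] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

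[13] B. Chmiel et al. Accurate neural training with 4-bit matrix multiplications at standard formats. ICLR, 2023.

[14] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[15] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

[16] E.-M. El Arar, M. Fasi, S.-I. Filip, M. Mikaitis. Probabilistic error analysis of limited-precision stochastic rounding. arXiv:2408.03069.

[17] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[18] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[19] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

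[20] M. Rosenblatt. Remarks on a multivariate transformation. Ann. Math. Statist., 1952.

## A Theory Proofs

We use the standard fact that a convex $L$-smooth function $F$ satisfies
$$F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac1{2L}\|\nabla F(w')-\nabla F(w)\|^2. \tag{2}$$

### A.1 Proof of Proposition 1

The solution is $w^*=\frac5{4\epsilon}(-1,1)$. We have $L=\|x_i\|^2\le2$. The covariance has eigenvectors $(1,\pm1)$ and smallest eigenvalue $\epsilon^2/2$, so $\kappa\le4\epsilon^{-2}$.

Representable numbers in $[1,2]$ are $2\epsilon$ apart. If $a\in[9/8,11/8]$ is representable, then $a(1-\epsilon)$ and $a(1-2\epsilon)$ are both less than $\epsilon$ away from $a-2\epsilon$. Both therefore round to it.

At $w=\tau(1,1)$, the residuals are $5/4+z$ and $5/4-z$, where $z=(2-3\epsilon)\tau$. If $|z|\le1/8$, the two computed gradients are
$$\big(Q(5/4+z)-2\epsilon\big)(1,1)\qquad\text{and}\qquad-\big(Q(5/4-z)-2\epsilon\big)(1,1),$$
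so the next iterate is again on the diagonal.

Suppose an epoch starts with $|z|\le1/16$, and put $k=(2-3\epsilon)\alpha\le1/22$. By symmetry, assume sample 1 comes first. The first step gives $z'=z-kA$ with $0<A\le11/8$, so $|z'|\le1/8$. The second gives
$$z''=z+k\big(Q(5/4-z')-Q(5/4+z)\big)=(1-2k)z+k(kA+\omega),\qquad|\omega|\le2\epsilon\le1/16 .$$
Hence $|z''|\le(1-2k)/16+k/8=1/16$. By induction, all iterates lie on the diagonal, which is orthogonal to $w^*$. ∎

### A.2 Proof of Theorem 1

Set
$$\theta=\frac\epsilon{32},\qquad \delta=2\theta,\qquad L=\frac{300}\theta,\qquad \sigma_0=2^{-E-1},$$
$$D=\frac{\theta d}{16},\qquad M=\frac D{2(E+2)},\qquad \Delta=\frac{\theta M}8,\qquad \rho=\frac\Delta{\sqrt d}.$$
Note that $\delta\le1/32$ and $\Delta\le D/4$.

Split the coordinates into equal groups $I_1,I_2$. Let $v_j=1$ on $I_1$ and $v_j=e^{4\delta}$ on $I_2$. The solution will be $w^*=\xi\in\{\pm1\}^d$. Until the last step, fix $\xi$ with
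$$|\langle v,\xi\rangle|\le D/2. \tag{3}$$

**Step 1: the gates.** For each breakpoint $t$, define a *1-zone* with center $x=\ln t$ and a *2-zone* with center $x=\ln t-4\delta$. The zone is the set $\{\sigma>0:|\ln\sigma-x|\le\delta\}$. Thus, for $j\in I_i$, the number $\sigma$ lies in an $i$-zone exactly when $\ln(\sigma v_j)$ is within $\delta$ of $\ln\mathcal T$. Points of $\ln\mathcal T$ are at least $8\delta$ apart, so all centers are at least $4\delta$ apart.

Choose a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\psi'|\le2$ and $|\psi''|\le6$. The ramp $6y^5-15y^4+10y^3$ provides one. Put $a_i(0)=0$, and for $\sigma>0$ put
$$a_i(\sigma)=\sigma+\sum_{x}\psi\Big(\frac{\ln\sigma-x}\delta\Big)(A_{i,x}-\sigma).$$
The sum is over all centers. Here $A_{i,x}=0$ if $x$ is the center of an $i$-zone, and $A_{i,x}=e^{x-2\delta}$ otherwise.

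At most one bump is nonzero at any $\sigma$, and on its support $\sigma e^{-4\delta}\le e^{x-2\delta}\le\sigma$. Therefore:

- **(G1)** $0\le a_i(\sigma)\le\sigma$ and $a_1(\sigma)+a_2(\sigma)\ge7\sigma/8$.
- **(G2)** $a_1'=a_2'=0$ on every zone, and $a_i=0$ on every $i$-zone.

Differentiation gives $|a_i'|\le1+2/\delta$ and $|a_i''|\le(6/\delta^2+6/\delta)/\sigma\le2/(\theta^2\sigma)$. Also $a_i(\sigma)=\sigma$ for $\sigma\le\sigma_0$. Hence:

- **(G3)** $|a_i'|\le1+1/\theta$ and $|a_i''|\le4/\big(\theta^2(\sigma+\sigma_0)\big)$.

**Step 2: a family of convex functions.** Define $m$ by $m(0)=0$ and $m'(t)=\min\{1,(2-|t|)_+\}$. Then $m(t)=t$ on $[-1,1]$ and $|m|\le3/2$. Put $T(t)=|t-m(t)|$.

For $|z|\le1$, the function $\varphi_z=T+zm$ has derivative $1-(1-z)m'(t)$ for $t\ge0$, and $-1+(1+z)m'(t)$ for $t\le0$. It is therefore convex, $1$-Lipschitz and $2$-smooth.

Define
$$s(w)=\langle v,w\rangle+\theta\sum_jT(w_j)+6D,\qquad Z_i(w)=-\sum_{j\in I_i}\xi_jm(w_j),$$
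$$\Omega(\sigma)=\int_0^\sigma\big(Dy+M\ln(1+y/\sigma_0)\big)\,dy,$$
$$\Phi(\sigma,w)=\sigma s(w)+\theta a_1(\sigma)Z_1(w)+\theta a_2(\sigma)Z_2(w)-\Omega(\sigma),\qquad 0\le\sigma\le1 .$$
We have $\Omega(\sigma)\ge D\sigma^2/2$ and $\Omega(1)\le D/2+M(E+2)=D$.

For $j\in I_i$ and $\sigma>0$,
$$\partial_{w_j}\Phi=\sigma\big(v_j+\theta\varphi_{z_j}'(w_j)\big),\qquad z_j=-\xi_ja_i(\sigma)/\sigma\in[-1,1]. \tag{4}$$
So $\Phi(\sigma,\cdot)$ is convex and $2\theta$-smooth, and its gradient has nonnegative entries. By (G3),
$$|\partial_\sigma\partial_{w_j}\Phi|\le e^{1/8}+2\theta+1\le3. \tag{5}$$

Call $w$ *typical* if $|Z_1(w)|\le\Delta$ and $|Z_2(w)|\le\Delta$. Let $S$ consist of the typical points together with $\xi$.

At a typical point, (G3) gives
$$-\partial_\sigma^2\Phi\ge D+\frac{M}{\sigma+\sigma_0}-\frac{8\Delta}{\theta(\sigma+\sigma_0)}=D .$$
At $\xi$, we have $\theta Z_i=-8D$ and $s\le7D$. Then (G1) gives $\Phi(\sigma,\xi)\le-D\sigma^2/2$, with equality at $\sigma=0$.

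Thus each $w\in S$ has a unique maximizer $\sigma(w)\in[0,1]$. Write
$$u(w)=\Phi(\sigma(w),w),\qquad g(w)=\nabla_w\Phi(\sigma(w),w).$$
Then $u(\xi)=0$, $g(\xi)=0$, and
$$u(w)\ge\Phi(\sigma,w)+\tfrac D2\big(\sigma-\sigma(w)\big)^2\qquad(w\in S,\ 0\le\sigma\le1). \tag{6}$$

**Step 3: rounding hides $\xi$.** Let $\bar\sigma(w)$ maximize $\sigma s(w)-\Omega(\sigma)$ on $[0,1]$, and put $\bar g(w)=\bar\sigma(w)\nabla s(w)$. This vector does not depend on $\xi$. We claim that
$$Q(g(w))=Q(\bar g(w))\qquad\text{for every typical }w. \tag{7}$$

The objectives defining $\sigma=\sigma(w)$ and $\bar\sigma=\bar\sigma(w)$ are strictly concave. By (G2), their derivatives agree on every zone. If either maximizer lies in a zone, it satisfies both optimality conditions, so $\sigma=\bar\sigma$. No point of a zone lies strictly between the maximizers, since the two derivatives have opposite signs there.

For $j\in I_i$, this leaves two cases.

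*Case I: $\sigma=\bar\sigma$ lies in an $i$-zone.* Then $a_i(\sigma)=0$, so $g_j=\bar g_j$.

*Case II: the closed interval between $\sigma$ and $\bar\sigma$ meets no $i$-zone.* Take $\ln0=-\infty$. The interval between $\ln(\sigma v_j)$ and $\ln(\bar\sigma v_j)$ is then more than $\delta$ away from $\ln\mathcal T$. By (4), $g_j$ equals $\sigma v_j$ times a factor in $[1-\theta,1+\theta]\subset[e^{-\delta},e^\delta]$. The same holds for $\bar g_j$ and $\bar\sigma v_j$. So $g_j$ and $\bar g_j$ lie in the same component of $[0,\infty)\setminus\mathcal T$.

This proves (7).

**Step 4: the first sample.** Take $w,w'\in S$, with maximizers $\sigma,\sigma'$, and let $h=\nabla_w\Phi(\sigma,w')$. Apply (6) at $w'$, and then apply (2) to $\Phi(\sigma,\cdot)$. This gives
$$u(w')\ge u(w)+\langle g(w),w'-w\rangle+\frac{\|h-g(w)\|^2}{4\theta}+\frac D2(\sigma-\sigma')^2 .$$
By (5), $\|g(w')-h\|^2\le9d(\sigma-\sigma')^2$. Now use $X^2/a+Y^2/b\ge(X+Y)^2/(a+b)$ and $4\theta+18d/D\le L$. We obtain
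$$u(w')\ge u(w)+\langle g(w),w'-w\rangle+\tfrac1L\|g(w')-g(w)\|^2. \tag{8}$$
Taking $w=\xi$ shows that $u\ge\|g\|^2/L$ on $S$.

We extend $u$ by the formula of [18, 19]. Let
$$H(y)=\sup_{w\in S}\Big\{\langle w,y\rangle-u(w)+\tfrac1{2L}\|y-g(w)\|^2\Big\},\qquad f_1(x)=\sup_y\big\{\langle x,y\rangle-H(y)\big\}.$$
By (8), the supremum defining $H(g(w))$ is attained at $w$. Hence $H$ is proper and $w\in\partial H(g(w))$. Since $H$ is closed and $1/L$-strongly convex, its conjugate $f_1$ is convex and $L$-smooth on $\mathbb R^d$. Moreover,
$$f_1=u\quad\text{and}\quad\nabla f_1=g\qquad\text{on }S.$$
In particular, $\xi$ minimizes $f_1$, with value $0$.

**Step 5: the second sample.** Let $\mathcal B$ be the closed ball of radius $\rho$ about the origin. Put
$$K=\operatorname{conv}(\mathcal B\cup\{\xi\}),\qquad f_2(w)=\tfrac L2\operatorname{dist}(w,K)^2 .$$
This function is convex, $L$-smooth and zero at $\xi$. So A1 and A2 hold.

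Write $\Pi$ for Euclidean projection. If $\langle\xi,w\rangle\le\rho\|w\|$, then
$$\nabla f_2(w)=L(w-\Pi_{\mathcal B}w), \tag{9}$$
which does not depend on $\xi$. This is clear for $w\in\mathcal B$. For other $w$, the set $K$ lies in the halfspace $\{x:\langle x,w\rangle\le\rho\|w\|\}$ and contains the point $\rho w/\|w\|$ of that halfspace closest to $w$.

**Step 6: quadratic growth.** Let $q=v-\theta\xi/8$. Its entries are positive, and $\|q\|^2\le2d$.

For typical $w$ we have $-\langle\xi,w\rangle\le\sum_jT(w_j)+2\Delta$. Together with (3), this gives
$$\langle q,w-\xi\rangle\le s(w)-3D\le\Phi(1,w)\le u(w).$$
The outer inequality also holds at $w=\xi$.

Substitute $y=\ell q$, with $0\le\ell\le1/2$, in the definition of $H$. On $S$ we have $\ell\langle q,w-\xi\rangle\le u/2$, $\langle q,g\rangle\ge0$ and $\|g\|^2/(2L)\le u/2$. Hence $H(\ell q)\le\ell\langle q,\xi\rangle+\ell^2d/L$, and so
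$$f_1(x)\ge\ell\langle q,x-\xi\rangle-\ell^2d/L\qquad\text{for all }x .$$

Every $x\in K$ has the form $\xi+t(y-\xi)$, with $y\in\mathcal B$ and $0\le t\le1$. Here
$$\langle q,y-\xi\rangle\ge2D-D/2-\sqrt2\Delta\ge D,\qquad \|x-\xi\|^2\le4t^2d .$$
Choosing $\ell=t/2$ gives
$$f_1(x)\ge\frac{t^2D}4\ge\frac\theta{256}\|x-\xi\|^2\qquad(x\in K).$$

Now let $x$ be arbitrary and $x'=\Pi_Kx$. Since $\|\nabla f_1\|^2\le2Lf_1$, the function $\sqrt{f_1}$ is $\sqrt{L/2}$-Lipschitz. With $f=(f_1+f_2)/2$, it follows that
$$\sqrt{\theta/256}\,\|x-\xi\|\le\sqrt{f_1(x')}+\sqrt{f_2(x)}\le\sqrt{f_1(x)}+2\sqrt{f_2(x)}\le\sqrt{10f(x)} .$$
Thus A3 holds with $\mu=\theta/1280$, and $\kappa=384000/\theta^2$.

**Step 7: the lower bound.** Draw $\xi$ uniformly from $\{\pm1\}^d$. Consider an *ideal run* of the algorithm, in which sample 1 answers $Q(\bar g(w))$ and sample 2 answers $Q(L(w-\Pi_{\mathcal B}w))$. Its queries and output are independent of $\xi$.

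For each fixed $w$, Hoeffding's inequality gives
$$\Pr\big(|Z_i(w)|>\Delta\big)\le2e^{-4\rho^2/9},\qquad \Pr\big(\langle\xi,w\rangle>\rho\|w\|\big)\le e^{-\rho^2/2}.$$
Condition (3) fails with probability at most $2e^{-\rho^2}$. So, except with probability $(5N+3)e^{-\rho^2/3}$, all of the following hold:

- $\xi$ satisfies (3);
- every query of the ideal run is typical;
- every such query, and the output, satisfies $\langle\xi,w\rangle\le\rho\|w\|$.

On this event, (7), (9) and induction on the queries show that the real run equals the ideal run. Its output then satisfies
$$\|\hat w-\xi\|^2\ge\|\hat w\|^2-2\rho\|\hat w\|+d\ge d-\rho^2\ge0.99d .$$
By A3, $f(\hat w)\ge0.49\mu d\ge c\epsilon^2LR^2$.

Finally, $\rho^2=\theta^4d/(256(E+2))^2$. For small enough $c$ we have $N\le e^{\rho^2/6}$, so the exceptional probability is at most $8/N$. Averaging yields a fixed $\xi$ satisfying (3) for which the claimed probability bound holds. ∎

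### A.3 Proof of Theorem 2

We first construct a pair of random vectors $(\xi,g)$ and a number $G$ such that:

1. $\xi$ is uniform on $\{\pm1\}^d$ and independent of $Q(g)$;
2. marginally, the coordinates of $g$ are independent, symmetric and bounded by $G$;
3. $\Pr\big(-\langle\xi,g\rangle<(1-\gamma)\vartheta Gd\big)\le2e^{-\gamma^2\vartheta^2d/2}$.

**Nearest rounding.** Let $G=1+3\epsilon$. Take independent uniform sign vectors $s$ and $\xi$, and put $g=(1+2\epsilon)s-\vartheta G\xi$. Since $\vartheta G<\epsilon$, we have $Q(g)=(1+2\epsilon)s$. Properties 1 and 2 are immediate, and property 3 is Hoeffding's inequality.

**A general format.** Let $G=1$, and let $g$ be uniform on $[-1,1]^d$. Since $Q(g)$ is discrete, the conditional law of $g_j$ given $(Q(g),g_1,\dots,g_{j-1})$ almost surely has a density. Let $M_j\in[-1,1]$ be its smallest median, and put
$$\xi_j=-\operatorname{sign}(g_j-M_j).$$
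Each $\xi_j$ is a uniform sign given $(Q(g),g_1,\dots,g_{j-1})$. This proves property 1, and property 2 is clear.

For property 3, write
$$-\langle\xi,g\rangle=\sum_j|g_j-M_j|-\sum_j\xi_jM_j .$$
The last sum is a martingale with increments bounded by $1$. By Azuma's inequality, it exceeds $\gamma\vartheta d$ with probability at most $e^{-\gamma^2\vartheta^2d/2}$.

For each fixed value of $Q$, the map $g\mapsto(g_j-M_j)_j$ shifts each coordinate by a function of the earlier ones. It preserves volume by Fubini's theorem. The $\ell_1$ ball of radius $\vartheta d$ has volume $(2\vartheta d)^d/d!$, so
$$\Pr\Big(\sum_j|g_j-M_j|\le\vartheta d\Big)\le2^{bd}\,\frac{(\vartheta d)^d}{d!}\le(e/6)^d\le2^{-d}.$$
These two estimates give property 3.

**The regression problem.** Put $\tau=(1-2\gamma)\vartheta Gd$. Let $h$ be the Huber function, equal to $z^2/(2\tau)$ for $|z|\le\tau$ and to $|z|-\tau/2$ otherwise. For a given $\xi$, draw samples $g$ from their conditional law given $\xi$, and set
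$$f_g(w)=h\big(\langle g,w-\xi\rangle\big).$$
Then A1 and A2 hold with $w^*=\xi$ and $L=G^2d/\tau$. Whenever the residual $\langle g,w-\xi\rangle$ is at least $\tau$, the gradient is exactly $g$ and the loss is at least $\tau/2$.

Draw $\xi$ uniformly, and then draw conditionally independent samples $g_1,\dots,g_{N+1}$. In an ideal run, answer query $w_t$ with $Q(g_t)$, and call the output $w_{N+1}$.

By property 1, the earlier answers are independent of $(\xi,g_t)$, and hence so is $w_t$. Property 2 and Hoeffding's inequality give
$$\Pr\big(\langle g_t,w_t\rangle<-\gamma\vartheta Gd\big)\le e^{-\gamma^2\vartheta^2d/(2B^2)} .$$
With property 3, all $N+1$ residuals are at least $\tau$, except with probability $3(N+1)e^{-\gamma^2\vartheta^2d/(2B^2)}$. In that case the real and ideal runs agree, and
$$f_{g_{N+1}}(\hat w)\ge\tau/2=(1-2\gamma)^2\vartheta^2LR^2/2 .$$
Take expectations and fix a value of $\xi$ that attains at least the average. ∎

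**A strongly convex variant.** For nearest rounding, restrict queries and outputs to $[-1,1]^d$. Use $\vartheta=\epsilon/(2G)$ and $\gamma=1/4$, and add $\frac\mu2\|w-\xi\|^2$ to every sample, with $\mu=\epsilon/5$. Then $\kappa=20G^2\epsilon^{-2}+1$.

When the residual is at least $\tau$, each gradient coordinate is within $0.9\epsilon$ of $(1+2\epsilon)s_j$, so the same coupling applies. The ideal output is independent of $\xi$, so its expected squared error is at least $d$. Squared errors are at most $4d$. Hence, for some $\xi$,
$$\mathbb E\|\hat w-w^*\|^2\ge\big(1-12Ne^{-\vartheta^2d/32}\big)R^2 .$$

### A.4 Proof of Theorem 3

Condition on $w_t$ and the sample $i$. Write $g=\nabla f_i(w_t)$ and $x_t=\|w_t-w^*\|$. By (2) and A1,
$$\langle g,w_t-w^*\rangle\ge f_i(w_t)+\|g\|^2/(2L).$$
Expanding the update and using (1) gives
$$\mathbb Ex_{t+1}^2\le x_t^2-2\alpha f_i(w_t)-\frac{\alpha(1-\gamma)}L\|g\|^2+2\alpha\beta x_t\|g\|+2\alpha\nu x_t+\alpha^2\nu^2. \tag{10}$$
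Maximize the right side over $\|g\|$, use $2x_t\le R+x_t^2/R$, and take full expectations. This yields
$$\mathbb Ex_{t+1}^2\le(1+\alpha\lambda)\,\mathbb Ex_t^2-2\alpha\,\mathbb Ef(w_t)+\alpha\zeta. \tag{11}$$
Projection onto a ball containing $w^*$ preserves (11), so (a) and (b) also hold under the query restriction of Theorem 2.

**(a)** Substitute $2f(w_t)\ge\mu x_t^2$ in (11) and iterate.

**(b)** Multiply (11) by $(1+\alpha\lambda)^{-t-1}$ and sum over $t<N$. The distance terms telescope, leaving
$$\sum_{t<N}\alpha(1+\alpha\lambda)^{-t-1}\big(2\,\mathbb Ef(w_t)-\zeta\big)\le R^2 .$$
The weights sum to $\big(1-(1+\alpha\lambda)^{-N}\big)/\lambda$, which proves the claim.

**(c)** Let $z=w_t-\alpha\tilde g$. Stochastic rounding of $z_j$ is unbiased. Its variance is at most the local spacing times the distance from $z_j$ to the nearest representable number. Since $w_t$ is representable, this is at most $2\epsilon|z_j|\cdot\alpha|\tilde g_j|$.

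Using $\|\tilde g\|\le2\|g\|$ and $\|w_t\|\le x_t+R$, the total variance is at most
$$4\epsilon\alpha(x_t+R)\|g\|+8\epsilon\alpha^2\|g\|^2 .$$
Add this to (10), with $\beta=\epsilon$, $\nu=0$ and $\gamma=1/4$. The terms involving $g$ are at most
$$-\frac\alpha{2L}\|g\|^2+2\alpha\epsilon(3x_t+2R)\|g\|\le2\alpha\epsilon^2L(3x_t+2R)^2\le26\alpha\epsilon^2L(x_t^2+R^2).$$
So (11) holds with the stated $\lambda$ and $\zeta$, and the argument for (b) applies. For $N=\epsilon^{-2}$ we have $(1+\alpha\lambda)^N\ge2$, so $\mathbb Ef(\hat w)\le\frac32\lambda R^2=39\epsilon^2LR^2$. ∎
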